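# Lies Versus Don't-Cares: Learning Decision Trees With Unreliable Boundary Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Chalasani, Goldman and Slonim proposed two models of a teacher who cannot be trusted near the boundary of a concept. In one the teacher may answer "don't care," and in the other the teacher may lie. We ask how much more a lie costs the learner, and we answer this question for decision trees.

With reliable queries, trees of size $s$ on $n$ variables are learnable in time $\mathrm{poly}(n,s)$. For every fixed boundary radius $r\ge1$, we show that the factor multiplying $\mathrm{poly}(n)$ becomes $s^{\Theta(\log s)}$ with don't-cares and $2^{\Theta(s)}$ with lies. For trees of depth $d$, the factors are $d^{\Theta(d)}$ and $2^{\Theta(d^{r+1})}$. The upper bounds are unconditional. The lower bounds assume one-way functions and the hardness of learning juntas from random examples.

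## 1 Introduction

A human expert can classify the objects that occur in practice, but may be of little help on borderline objects manufactured by a learning algorithm. Blum, Chalasani, Goldman and Slonim [7] modeled this by surrounding the boundary of the target with a region of radius $r$. Random examples avoid the region, and an adversary handles the membership queries that fall inside it. In their *incomplete boundary query* (IBQ) model the adversary may answer "don't care." In their *unreliable boundary query* (UBQ) model it may answer incorrectly.

Suppose that we are designing the form on which the expert replies. Does it matter whether there is a box marked "don't care"? One might expect little from the box, since the adversary decides when to use it and the learner is never tested on those points. Indeed, the algorithms of [7] make no use of it: the geometric algorithm tolerates lies, and the boolean algorithms read "don't care" as "positive."

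We show that the box matters a great deal for decision trees. The table gives the best possible factor by which a fixed polynomial in $n$ must be multiplied in the running time. The radius is any constant $r\ge1$, and the first column is due to Bshouty [9].

| | reliable queries | don't-cares (IBQ) | lies (UBQ) |
|---|---|---|---|
| size $s$ | $\mathrm{poly}(s)$ | $s^{\Theta(\log s)}$ | $2^{\Theta(s)}$ |
| depth $d$ | $2^{O(d)}$ | $d^{\Theta(d)}$ | $2^{\Theta(d^{r+1})}$ |

Thus polynomial time reaches trees of polynomial size with a reliable teacher, of size $2^{\Theta(\sqrt{\log n})}$ with a teacher who may abstain, and of size only $\Theta(\log n)$ with a teacher who may lie.

To see the source of the difference, take a random example and flip some of its bits. If the label changes, a teacher who cannot lie must stop reporting the old label. Even a "don't care" then reveals that we have touched a variable of the tree. A liar can repeat the old label until we have crossed the entire boundary region, and that may require getting almost all of the tree's variables right at once.

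Our main results are: (1) algorithms for decision trees in the IBQ model, (2) lower bounds showing that these algorithms are optimal up to constants in the exponent, and (3) much larger lower bounds for the UBQ model, which separate the two models superpolynomially. We complete the table with a short Fourier-based algorithm that matches the UBQ bounds.

## 2 Definitions

### 2.1 Standard Learning Models

Concepts are boolean functions on $\{0,1\}^n$. We write $[n]=\{1,\dots,n\}$, and $x\oplus A$ for $x$ with the bits in $A\subseteq[n]$ flipped. Logarithms are base 2. The *size* of a decision tree is its number of leaves, and we assume that no path reads a variable twice. A *$k$-junta* is a function with at most $k$ relevant variables.

A PAC learner receives labeled examples from an unknown distribution. With probability at least $1-\delta$, it must output a hypothesis with error at most $\epsilon$. The hypothesis may be any algorithm, and its evaluation time counts toward the learner's running time. The learner is given a bound $s\ge2$ on the size of the target or a bound $d\ge1$ on its depth. A class is *learnable with exponent $a$* if, for every fixed $\epsilon,\delta>0$, some algorithm learns it in time $O(n^a)$.

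### 2.2 Boundary Queries

A point $x$ is a *boundary point* of $f$ if $f(x\oplus A)\ne f(x)$ for some $|A|\le r$. The radius $r$ is known. In both models of [7], the distribution gives no weight to boundary points, and the learner may query any point. The true label is always a *legal* answer. At a boundary point, "don't care" is also legal in the IBQ model, and the wrong label is also legal in the UBQ model.

Our algorithms tolerate legal answers chosen adaptively. Our lower bounds hold even if all answers are fixed in advance.

The algorithms rely on the following observation.

**Lemma 1** *Let $f$ be computed by a tree of size at most $s$ and depth at most $d$. Every non-boundary point $x$ has a set $C(x)$ of at most $\min(s,d^{r+1})$ variables of the tree such that each $z$ agreeing with $x$ on $C(x)$ is a non-boundary point with $f(z)=f(x)$.*

**Proof:** Let $C(x)$ contain the variables at those internal nodes whose path from the root disagrees with $x$ at most $r$ times. There are fewer than $s$ internal nodes. At each depth $i<d$, at most $\sum_{j\le r}\binom ij\le d^r$ of them qualify.

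If $|A|\le r$, then $x\oplus A$ visits only qualifying internal nodes, so $z\oplus A$ follows the same path. Hence $f(z\oplus A)=f(x\oplus A)=f(x)$. □

### 2.3 Assumptions

If P = NP, decision trees are learnable in polynomial time without queries. Lower bounds therefore need assumptions, and we use two standard ones.

**Assumption 1** *There are one-way functions secure against polynomial-size circuits.*

**Assumption 2** *There is no $a$ such that, for every fixed $k$, the $k$-juntas are learnable with exponent $a$ from uniformly random examples alone.*

The best exponent we know of for this problem is about $0.6k$ [25]. Assumption 2 says only that the exponent is unbounded.

## 3 Related Work

Blum et al. [7] learn intersections of two halfspaces in the UBQ model and two subclasses of monotone DNF in the IBQ model. They prove no lower bounds for these models and do not separate them. They close by suggesting general methods for converting query algorithms to their models. Under our assumptions, no such method with polynomial overhead can cover Bshouty's decision tree algorithm [9], even for don't-cares at radius 1.

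Omissions and errors have been compared for other faulty teachers. Angluin, Kriķis, Sloan and Turán [3] let an adversary place the faults anywhere, and ask whether the two kinds are equivalent. Their learner may spend time polynomial in the number of faults, so our results do not bear on that question. Feldman and Shah [15] separate the random omissions of Angluin and Slonim [4] from random persistent errors, assuming that noisy parities are hard to learn. In our setting the faults are adversarial and may be exponentially numerous, but the target determines where they can occur.

Awasthi, Feldman and Kanade [5] address unnatural queries by allowing only queries close to the examples. Sharma [24] studies halfspaces with an oracle that may answer queries of very small margin arbitrarily.

Without queries, Ehrenfeucht and Haussler [13] learn trees of size $s$ in time $n^{O(\log s)}$. As far as we know, this was also the best bound for general trees in either boundary model. It is superpolynomial for every unbounded $s$. Vardi [26] recently proved that small juntas and trees are hard to learn without queries, under quantitative forms of the learning with errors (LWE) assumption.

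Our lower bounds build on the idea of Angluin and Kharitonov [2] that signing the examples can make queries useless. Their target formula verifies the whole signature. Our trees are far too small to read a signature, and they remain easy to learn from a reliable teacher. They instead perform a few spot checks, which affect only whether a point lies in the boundary region. The checks come from PCPs of proximity, arranged as in the relaxed locally decodable codes of Ben-Sasson et al. [6]. Section 5.2 also uses secret permutations, in the spirit of private locally decodable codes [22].

## 4 Learning Decision Trees With Don't-Cares

We begin with a procedure, Locate, that finds a small set of variables meeting every short path from an example to the opposite label. Trying all flips of $\ell$ variables would take about $n^\ell$ queries. We instead hash the variables into buckets and flip whole buckets, much as in group testing by list recovery [18].

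Locate receives a set $S$ of labeled non-boundary examples, an integer $\ell\ge1$, a bound $d$ on the depth, and a bound $c\geq 1$ on the size of $C=\bigcup_{x\in S}C(x)$. Put $B=8c\ell^3+2\ell d$. Take a family of $\mathrm{poly}(n,B)$ functions $\phi:[n]\to[B]$ under which any two distinct variables collide with probability at most $1/B$ [10].

> For each $\phi$, each set $E$ of at most $\ell$ buckets, and each $x\in S$, query $x\oplus\phi^{-1}(E)$. Call $E$ *active* for $\phi$ if, for some $x$, the answer is anything other than $f(x)$.
>
> For each $\phi$, choose a maximal family of pairwise disjoint active sets, and let $U_\phi$ be its union.
>
> Return the set $H$ of variables $i$ for which $\Pr_\phi[\phi(i)\in U_\phi]\ge 1/(2\ell)$.

This takes time $|S|\,\mathrm{poly}(n)B^{O(\ell)}$, and it makes all the queries needed for the following result.

**Theorem 1** *For every radius $r$, decision trees are learnable in the IBQ model in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ multiplied by*

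*(a) $s^{O(\log s)}$, for trees of size $s$;*

*(b) $(2d)^{O((r+1)d)}$, for trees of depth $d$.*

We first establish what Locate achieves.

**Lemma 2** *The set $H$ has at most $8c\ell^3$ elements. If $x\in S$, $|A|\le\ell$ and $f(x\oplus A)\ne f(x)$, then $A$ meets $H$.*

**Proof:** By Lemma 1, every active set meets $\phi(C)$. A disjoint family of active sets therefore has at most $c$ members, and $|U_\phi|\le c\ell$.

Let $m=|H|$, and let $m_\phi$ count the elements of $H$ that $\phi$ maps into $U_\phi$. Then $\mathbf E[m_\phi]\ge m/(2\ell)$. By Cauchy–Schwarz, at least $m_\phi^2/(c\ell)$ ordered pairs $(i,j)\in H^2$ satisfy $\phi(i)=\phi(j)$. Taking expectations gives

$$\frac{m^2}{4c\ell^3}\le m+\frac{m^2}{B}\le m+\frac{m^2}{8c\ell^3},$$

so $m\le8c\ell^3$.

Now let $x$ and $A$ be as stated, and let $P$ be the set of variables on the path of $x\oplus A$. With probability at least $1-\ell d/B\ge1/2$, no variable of $P\setminus A$ collides with a variable of $A$. In that case the query $x\oplus\phi^{-1}(\phi(A))$ agrees with $x\oplus A$ on $P$, so its label differs from $f(x)$. *Since the teacher cannot lie*, $\phi(A)$ is active, and by maximality it meets $U_\phi$. Thus some $i\in A$ has $\phi(i)\in U_\phi$ with probability at least $1/(2\ell)$. □

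**Proof of Theorem 1:** We use Occam's razor [8]. If the hypothesis always has an $L$-bit description, it suffices to make it consistent with a sample $S$ of $O((L+\log(1/\delta))/\epsilon)$ examples.

(a) Run Locate on all of $S$, with $c=d=s$ and $\ell=\lfloor\log s\rfloor$. This value of $c$ is valid because the tree has fewer than $s$ variables. We obtain a set $H$ of size $\mathrm{poly}(s)$.

We claim that some tree of size at most $s$ over $H$ is consistent with $S$. Consider walking down the target tree as follows. At a variable in $H$, follow the input. At any other variable, enter the subtree with fewer leaves, breaking ties in a fixed way. This rule is a tree of size at most $s$ over $H$.

A step of the second kind at least halves the number of remaining leaves, so a walk has at most $\ell$ such steps. On input $x\in S$, the walk is therefore the path of $x\oplus A$ for some $A$ disjoint from $H$ with $|A|\le\ell$. By Lemma 2, it ends at the label $f(x)$. This proves the claim.

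Given a sample on $m$ variables that is consistent with a tree of size $s$, the algorithm of [13] finds a consistent tree of size $(m+1)^{O(\log s)}$ in time $|S|(m+1)^{O(\log s)}$. We apply it to the variables in $H$, obtaining $L=s^{O(\log s)}\log n$.

(b) For each negative example $y\in S$, run Locate on $\{y\}$ with $c=d^{r+1}$ and $\ell=d$. This gives a set $H_y$ of size at most $m=8d^{r+4}$. Build a DNF hypothesis by calling the following procedure on the empty term.

> Grow($\tau$): If no negative example in $S$ satisfies $\tau$, add $\tau$ to the hypothesis. Otherwise, if $\tau$ has fewer than $d$ literals, choose a negative $y\in S$ that satisfies it. For each $i\in H_y$ not occurring in $\tau$, call Grow on $\tau$ extended by the literal on variable $i$ that $y$ falsifies.

There are at most $(m+1)^d$ calls, and the hypothesis rejects every negative example in $S$.

Let $\tau^*$ be the term of a positive leaf of the target. Suppose that Grow is called on $\tau\subseteq\tau^*$ and does not add it. Some negative example satisfies $\tau$, so $\tau\ne\tau^*$, and Grow chooses such an example $y$. Let $A$ be the set of variables on which $y$ disagrees with $\tau^*$. Then $|A|\le d$ and $f(y\oplus A)=1$, so $A$ meets $H_y$. No variable of $A$ occurs in $\tau$. Hence Grow is called on a strictly larger subterm of $\tau^*$.

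It follows that some subterm of $\tau^*$ is added, so the hypothesis accepts every positive example. Here $L=(2d)^{O((r+1)d)}\log n$. □

## 5 Lower Bounds

Fix a radius $r\ge1$. We show how to turn a learner that uses boundary queries into a junta learner that uses no queries. Both reductions use two components, which we describe first. A *seal* is a signature that can be spot-checked. A *gate* is a small tree that puts a point in the boundary region whenever it fails a check.

Throughout, a *test* is a boolean condition on at most $q$ bits, where $q$ is the absolute constant in the third item below. We use these known results.

- Under Assumption 1 there is a signature scheme with deterministic, stateless signing and deterministic verification, in which honest signatures always verify. A polynomial-size circuit with a signing oracle has negligible probability of signing a new message [23, 16].
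- There is a binary code Enc that can be encoded, and decoded from a constant fraction $\theta\in(0,1)$ of errors, in polynomial time [19].
- There are constants $q$ and $\gamma_0>0$ and a polynomial-time map from circuits $\Phi$ to lists of tests on an input $y$ and an auxiliary proof. If $\Phi(y)=1$, a proof passing all tests can be computed in polynomial time. For every $y$ and every proof, the fraction of tests failed is at least $\gamma_0$ times the relative distance from $y$ to $\Phi^{-1}(1)$ [12, 6].

**Lemma 3** *Under Assumption 1 there is a constant $\gamma>0$ with the following property. In time $\mathrm{poly}(M)$ one can generate a secret procedure* Seal, *a public procedure* Open, *and a public list $\mathcal T_I$ of tests for each set $I$ that is either $[M]$ or a singleton in $[M]$. Both procedures are deterministic and run in polynomial time. The tests apply to pairs $(X,W)$, where $X\in\{0,1\}^M$ and $|W|=\mathrm{poly}(M)$, and:*

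*(1) If $W=\mathrm{Seal}(X)$, then $(X,W)$ passes all tests and $\mathrm{Open}(W)=X$.*

*(2) If $(X,W)$ fails a fraction $\rho<\gamma$ of $\mathcal T_I$, then $\mathrm{Open}(W)\ne\bot$, and $\mathrm{Open}(W)$ differs from $X$ on at most a $\rho/\gamma$ fraction of $I$. In particular, they agree on $I$ if $I$ is a singleton.*

*(3) Call $W$ a* forgery *if $\mathrm{Open}(W)$ is neither $\bot$ nor a previously sealed message. A polynomial-size circuit with the public data and a* Seal *oracle produces a forgery with negligible probability.*

**Proof:** Generate signature keys with security parameter $M$. For each $I$, let the circuit $\Phi_I$ accept exactly the strings consisting of $|w|$ copies of $X_I$ followed by $|I|$ copies of $w$, where $w=\mathrm{Enc}(X,\sigma)$ and $\sigma$ is a valid signature of $X$. The two halves have equal length. Let $\mathcal T_I$ be the list of tests for $\Phi_I$, with every reference to a copied bit redirected to the original.

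Seal signs $X$ and outputs $w$ together with a proof for each $\Phi_I$. Open decodes $w$, and returns the message if its signature is valid and $\bot$ otherwise. Properties (1) and (3) follow.

For (2), put $\gamma=\gamma_0\theta/2$. Some accepted string lies within relative distance $\rho/\gamma_0$ of the string formed from $X_I$ and $w$. On each half the relative distance is at most $2\rho/\gamma_0=\theta\rho/\gamma\le\min(\theta,\rho/\gamma)$. So $w$ decodes to a signed message that is as close to $X$ on $I$ as required. □

We now define gates. The input to a gate consists of a *payload* $y$ and *control bits* $v\in\{0,1\}^D$ and $u\in\{0,1\}^J$, where $D\ge2r+2$ is even and $J\ge0$. The *level* of the input is the number of ones in $v$, plus one if $u$ contains a one.

A *slot* is a setting $(v,u)$ of level $r$ in which $u$ has at most one 1. There are $\binom Dr+J\binom D{r-1}$ slots. Every setting of level $r$ belongs to the slot obtained by erasing all but the first 1 of $u$. Each slot holds at most $m$ tests on $y$, and we call $(D,J,m)$ the *shape* of the gate. Given a *core* function $F$, the gate is

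$$f(v,u,y)=\begin{cases}F(y)&\text{at levels below } r,\\ F(y)\oplus[\,y\text{ fails a test in the slot of }(v,u)\,]&\text{at level } r,\\ v_1\oplus\cdots\oplus v_{D/2}&\text{at levels above } r.\end{cases}$$

**Lemma 4** *Every gate has the following properties.*

*(1) If $y$ passes all of the gate's tests and is a non-boundary point of $F$, then $(0,0,y)$ is a non-boundary point with label $F(y)$.*

*(2) If $y$ fails one of the gate's tests, then $(0,0,y)$ is a boundary point.*

*(3) All points of levels $1,\dots,r$ are boundary points.*

**Proof:** For (1), consider at most $r$ flips. They either leave the level below $r$, or bring it to exactly $r$ while leaving $y$ unchanged. In both cases the value is $F(y)$.

For (2), flip the $r$ control bits that select the slot of the failed test.

For (3), at most $r$ flips in $v$ raise the level to $r+1$. Before the last flip, $v$ has at most $r$ ones, so that flip can be made in either half of $v$. Both labels therefore occur within distance $r$. □

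Suppose that $F$ has a tree of depth $d_0$. A tree for $f$ reads $v$, reads $u$ up to its first 1, and then evaluates $F$ and at most $m$ tests. Its depth is at most $D+J+d_0+mq$, and its size is at most $(J+1)2^{D+d_0+mq}$. We use two shapes, whose implied constants depend only on $r$.

- A *long gate* has $D=2r+2$, $J=Q$ and $m=1$. It has room for $Q$ tests and has size $O(Q2^{d_0})$.
- A *shallow gate* has $D=2\lfloor d/6\rfloor$, $J=0$ and $m=\lfloor d/(3q)\rfloor$. For large $d$ it has room for $\Theta(d^{r+1})$ tests, and its depth is at most $d$ if $d_0\le d/3$.

In the reductions, $n$ is the number of variables of the junta. We always have $n\le M\le n^2$ and $D+J\le n$. By padding $W$, we may assume that the gate has exactly $N=n^{a_0}$ variables, for an absolute constant $a_0$. A learner with exponent $a$ then takes at most $T=N^{a+1}$ steps for large $n$. We cut off the learner and its hypothesis at the time bound.

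We will describe oracles $O$ that are illegal on some queries. Let $O^*$ be the fixed, legal oracle obtained by replacing each illegal answer with the true label. If a run against $O$ receives only legal answers, then it coincides with the run against $O^*$ on the same examples and coins. The learner's guarantee applies to that run.

### 5.1 A Teacher Who May Lie

**Theorem 2** *Fix $r\ge1$. Under Assumptions 1 and 2, for every $a$ there is a $K$ such that neither trees of size $K\log n$ nor trees of depth $K(\log n)^{1/(r+1)}$ are learnable with exponent $a$ in the UBQ model. In particular, no learner runs in time $\mathrm{poly}(n)2^{o(s)}$ or $\mathrm{poly}(n)2^{o(d^{r+1})}$.*

Our teacher will report the label of whichever example the query's seal came from. When this answer is wrong, the query fails many tests, so it is almost surely a boundary point.

**Lemma 5** *Let $1\le k\le\log n$ and $T=\mathrm{poly}(n)$. Fix a shape with room for $(2r+1)k\lceil\gamma^{-1}\ln(nT)\rceil$ tests. Suppose that $\mathcal A$ learns, in the UBQ model and in time $T$, all gates of this shape with cores of depth $(2r+1)k$, with parameters $\epsilon$ and $\delta$. Under Assumption 1, $k$-juntas can then be learned from random examples alone, under any distribution, in time $(nT)^{O(1)}$ with parameters $\epsilon$ and $\delta+o(1)$.*

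**Proof:** Let $g$ be the junta. A message $X$ consists of $2r+1$ strings of length $n$, and $F(X)$ is the majority of their labels under $g$. Choose a set $R$ of $(2r+1)k$ coordinates that determines $F$. The target is a gate with payload $(X,W)$ and core $F$. For each $i\in R$, it holds $\lceil\gamma^{-1}\ln(nT)\rceil$ tests drawn independently from $\mathcal T_{\{i\}}$. These tests appear only in the analysis.

Given an example $x$, let $X$ consist of $2r+1$ copies of $x$. Give $\mathcal A$ the point $\psi(x)=(0,0,X,\mathrm{Seal}(X))$ with label $g(x)$. By Lemmas 3(1) and 4(1), this is a correctly labeled non-boundary point.

The oracle $O$ gives the true label at levels above $r$, and answers 0 at levels $1,\dots,r$. These answers are legal by Lemma 4(3). At level 0 it answers $F(\mathrm{Open}(W))$, or 0 if $\mathrm{Open}(W)=\bot$. Unless $W$ is a forgery, we can compute this answer from the examples already supplied. So we can simulate $O$ except with negligible probability.

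Suppose that a level-0 answer differs from $F(X)$. Then $\mathrm{Open}(W)$ is $\bot$ or differs from $X$ somewhere in $R$. By Lemma 3(2), the payload fails at least a $\gamma$ fraction of $\mathcal T_{\{i\}}$ for some $i\in R$. The run against $O$ is independent of which tests were placed in the gate. Conditioned on the run, the payload therefore passes all of the gate's tests with probability at most $1/(nT)$. By Lemma 4(2) and a union bound, all answers are legal with probability at least $1-1/n$.

Thus $\mathcal A$ returns a hypothesis $h$ of error at most $\epsilon$ with probability at least $1-\delta-o(1)$. We output $h\circ\psi$. □

**Proof of Theorem 2:** Suppose that, for some $a$ and every $K$, one of the two classes is learnable with exponent $a$. Fix $k$ and put $T=N^{a+1}$. Lemma 5 calls for a core of constant depth and for $O(\log N)$ tests, with constants depending only on $k$, $r$ and $a$.

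For a sufficiently large $K$, these fit in a long gate of size at most $K\log N$. They also fit in a shallow gate of depth at most $K(\log N)^{1/(r+1)}$. Hence $k$-juntas are learnable with an exponent independent of $k$, contrary to Assumption 2.

Finally, either running time in the last sentence of the theorem would give a single exponent for all $K$. □

### 5.2 A Teacher Who May Only Abstain

**Theorem 3** *Fix $r\ge1$. Under Assumptions 1 and 2, for every $a$ there is a $K$ such that neither trees of size $2^{K\sqrt{\log n}}$ nor trees of depth $K\log n/\log\log n$ are learnable with exponent $a$ in the IBQ model. In particular, no learner runs in time $\mathrm{poly}(n)s^{o(\log s)}$ or $\mathrm{poly}(n)d^{o(d)}$.*

The previous reduction fails here. If the learner flips the same variable in every copy of $x$, we cannot answer without knowing whether that variable matters. We therefore use many independent examples with a common label, and permute the variables of each in secret. A small change to such an input rarely alters the majority, unless the learner is able to find relevant variables. In that case it has done our work for us.

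**Lemma 6** *Fix $k$. Let $T=\mathrm{poly}(n)$, let $t$ be odd with $2r+1\le t\le n$, let $0<p<1$, and fix a shape with room for $Q$ tests. Suppose that $\mathcal A$ learns, in the IBQ model and in time $T$, all gates of this shape with cores of depth $tk$, with parameters $1/4$ and $\delta$. Under Assumption 1, one can then find a relevant variable of any nonconstant $k$-junta from uniform examples in time $(nT)^{O(1)}$. The failure probability is at most $\delta+\eta+o(1)$, where*

$$\eta=Te^{-\gamma pQ}+Tn\,(11kp)^{t/(2k)}.$$

**Proof:** Let $g$ be the junta and $R$ its set of relevant variables. Choose independent random permutations $\pi_1,\dots,\pi_t$ of $[n]$, once and for all. A message is a $t\times n$ matrix $X$. It represents the strings $x^1,\dots,x^t$ given by $x^j_i=X[j,\pi_j(i)]$. The core $F(X)$ is the majority of $g(x^1),\dots,g(x^t)$. The gate holds $Q$ tests drawn independently from $\mathcal T_{[M]}$, where $M=tn$.

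To make an example, choose a uniform bit $b$ and draw $x^1,\dots,x^t$ independently and uniformly from $g^{-1}(b)$. Each label has probability at least $2^{-k}$, so rejection sampling does this with negligible failure probability. Supply $(0,0,X,\mathrm{Seal}(X))$ with label $b$. This is a correctly labeled non-boundary point.

The oracle $O$ gives the true label at levels above $r$, and says "don't care" at levels $1,\dots,r$. At level 0 it evaluates every test in $\mathcal T_{[M]}$ and proceeds as follows.

> If at least a $\gamma p$ fraction of the tests fail, the query is *far*. Answer "don't care."
>
> Otherwise the query is *near*. By Lemma 3(2), $X^*=\mathrm{Open}(W)$ differs from $X$ in at most $ptn$ entries. Answer $F(X^*)$.

We simulate $O$ by looking up the label of $X^*$, and give up if $W$ is a forgery. This has negligible probability.

Say that a near query *exposes* variable $i$ if $X$ and $X^*$ differ at $(j,\pi_j(i))$ for at least $t/(2k)$ values of $j$. We bound the probabilities of two further bad events.

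*Some far query is not a boundary point.* The simulated run is independent of which tests are in the gate. By Lemma 4(2), this event has probability at most $Te^{-\gamma pQ}$.

*Some irrelevant variable is exposed.* Condition on the keys and on the restrictions of all the $\pi_j$ to $R$. In each example, the entries of $X$ outside the positions of relevant variables are independent uniform bits. So the examples are independent of the rest of the permutations. The same holds for the simulated run, which uses only the examples, the keys and the learner's coins.

Condition on the run as well, and fix a near query and a variable $i\notin R$. The positions $\pi_j(i)$ are still independent, and each is uniform over at least $n-k$ columns. The number of them at which $X$ and $X^*$ differ is therefore a sum of independent indicators with mean at most $ptn/(n-k)\le2pt$. By the Chernoff bound, it reaches $t/(2k)$ with probability at most $(4ekp)^{t/(2k)}$. A union bound over queries and variables gives the second term of $\eta$.

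Assume now that there is no forgery and that neither event occurs. If the run exposes a variable, we output it, and it is relevant.

Otherwise, consider any near query. All $t$ strings represented by $X^*$ have the same label, and fewer than $k\cdot t/(2k)=t/2$ of them have been changed in a relevant variable. Hence $F(X)=F(X^*)$. Every answer in the run is therefore legal. Outside a further event of probability at most $\delta$, the learner returns a hypothesis $h$ with error at most $1/4$.

It remains to extract a relevant variable from $h$. Make an example as above, but replace the first $i$ bits of every $x^j$ with fresh random bits before sealing. Let $\alpha_i$ be the probability that $h$ outputs $b$ on the result. Then $\alpha_0\ge3/4$ and $\alpha_n=1/2$, so $\alpha_{i-1}-\alpha_i\ge1/(4n)$ for some $i$. If $i$ is irrelevant, then $\alpha_{i-1}=\alpha_i$.

With $n^3$ trials each, we estimate all the $\alpha_i$ to within $1/(20n)$ with probability $1-o(1)$. The largest estimated drop then occurs at a relevant variable, which we output. □

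**Proof of Theorem 3:** Suppose that the first statement fails for some $a$. Fix $k$, and put $K=12k^2(a+3)$ and $T=N^{a+1}$. Note that $Tn\le N^{a+2}$. We show that Lemma 6 applies with $\eta=o(1)$.

*Case 1.* Trees of depth $d=\lfloor K\log N/\log\log N\rfloor$ are learnable with exponent $a$. Use a shallow gate, so that $Q=\Theta(d^{r+1})=\Omega(d^2)$. Let $t$ be the largest odd integer at most $d/(3k)$, and let $p=d^{-1/2}$. Then $pQ=\omega(\log N)$, and

$$(11kp)^{t/(2k)}=2^{-(1-o(1))\,d\log d/(12k^2)}=N^{-(a+3-o(1))}.$$

*Case 2.* Trees of size $s=\lfloor2^{K\sqrt{\log N}}\rfloor$ are learnable with exponent $a$. Use a long gate with $Q=\lfloor s^{1/3}\rfloor$. Let $t$ be the largest odd integer at most $(\log s)/(3k)$, and let $p=s^{-1/6}$. The gate has size $O(s^{2/3})$. Again $pQ=\omega(\log N)$, and

$$(11kp)^{t/(2k)}=2^{-(1-o(1))(\log s)^2/(36k^2)}\le N^{-(a+3)}.$$

In either case we can find a relevant variable with any desired constant confidence. As observed in [21], this suffices to learn the junta. Keep a set $V$ of known relevant variables, and test by sampling whether some assignment to $V$ leaves $g$ nonconstant. If one does, keep the examples that match it, rerandomize their bits in $V$, and find a new relevant variable. After at most $k$ rounds, read the truth table from the examples.

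For fixed $k$ the running time is $(nT)^{O(1)}$, with an exponent independent of $k$. This contradicts Assumption 2. The last sentence of the theorem follows as in Theorem 2. □

**Corollary 4** *Fix $r\ge1$. Under Assumptions 1 and 2, trees of size $n$ are not learnable in polynomial time in the IBQ model. Trees of size $2^{\sqrt{\log n}}$ are learnable in polynomial time in the IBQ model, but not in the UBQ model.*

**Proof:** Apply Theorems 3, 1(a) and 2, respectively. □

Since Lemma 5 allows any distribution, the separation also follows from a lattice assumption. Vardi [26] shows that, if LWE in dimension $m$ has no $2^{o(m)}$-time distinguisher (Assumption 2.1 there), then $\lceil(\log\log n)^2\rceil$-juntas are not PAC learnable in polynomial time with $\epsilon=\delta=1/10$. For this $k$, Lemma 5 needs long gates of size only $2^{O((\log\log n)^2)}$. So that assumption can replace Assumption 2 in the second statement of Corollary 4.

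## 6 A Matching Algorithm for Lies

Finally, we check that Theorem 2 cannot be improved. The algorithm is in the Fourier tradition of Kushilevitz and Mansour [20], with queries drawn from a code as in [14]. It uses the fact, familiar from Delsarte's linear programming bound [11], that the indicator of a subspace has nonnegative Fourier coefficients.

Write $\chi_U(z)=(-1)^{\sum_{i\in U}z_i}$. For a multiset $Z\subseteq\{0,1\}^n$, let $\langle\cdot,\cdot\rangle$ denote the average of the product over the entries of $Z$. Concatenating Reed–Solomon and Hadamard codes gives, in time $\mathrm{poly}(n/\beta)$, a multiset $Z$ with two properties [1, 17]:

1. $|\langle1,\chi_U\rangle|\le\beta$ for every nonempty $U$.
2. Given $G:Z\to\{-1,1\}$, all $U$ with $|\langle G,\chi_U\rangle|\ge\beta$ can be listed in time $\mathrm{poly}(n/\beta)$.

Let $c$ be $s$ or $d^{r+1}$, according to which bound is given, and let $\beta=4^{-c-1}$. The learner queries every entry of $Z$ and stores the set $Z^+$ of entries answered positively.

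On input $x$, the hypothesis works as follows. Put $\chi^x_U=\chi_U(x)\chi_U$. Let $b_\emptyset=2^{-c}$, and let $b_U=0$ for $U\ne\emptyset$. Say that $w:Z\to[0,1]$ *violates* $U$ if $\langle w,\chi_U^x\rangle<b_U-2\beta$.

> Start with $w=0$. If $w$ violates no set, predict positive. Otherwise add $\beta\chi_U^x$ to $w$ for some violated $U$, clip $w$ to $[0,1]$ on $Z^+$, set it to 0 elsewhere, and repeat. If $\beta^{-2}$ updates have been made, predict negative.

**Theorem 5** *For every radius $r$, in the UBQ model, this hypothesis is correct on all non-boundary points. The running time is $\mathrm{poly}(n)2^{O(s)}$ for trees of size $s$, and $\mathrm{poly}(n)2^{O(d^{r+1})}$ for trees of depth $d$.*

**Proof:** If $w$ violates a nonempty $U$, then $|\langle w,\chi_U\rangle|>2\beta$. Since $w$ is the average of the indicators $[w>\xi]$ over $\xi\in[0,1]$, one of these indicators also has correlation exceeding $2\beta$ in absolute value. By property 1, its $\pm1$ version has correlation at least $\beta$ in absolute value. There are at most $|Z|+1$ such indicators, so property 2 finds every violated set in time $\mathrm{poly}(n/\beta)$. This gives the time bound.

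Let $x$ be a non-boundary point, let $C=C(x)$, and let

$$w^*=2^{-|C|}\sum_{V\subseteq C}\chi_V^x$$

be the indicator of agreeing with $x$ on $C$. By Lemma 1, every entry with $w^*=1$ was answered $f(x)$.

Suppose that $f(x)=0$. Then $w$ and $w^*$ always have disjoint supports, so $\sum_{V\subseteq C}\langle w,\chi_V^x\rangle=0$. If no set were violated, this sum would be at least $2^{-c}-2^c\cdot2\beta>0$. The hypothesis therefore predicts negative.

Suppose that $f(x)=1$. By property 1, $\langle w^*,\chi_U^x\rangle\ge b_U-\beta$ for every $U$. A violated $U$ thus has $\langle w^*-w,\chi_U^x\rangle>\beta$, and

$$\|w+\beta\chi_U^x-w^*\|^2<\|w-w^*\|^2-\beta^2.$$

Clipping and zeroing cannot increase this distance, because $w^*$ is a 0–1 function supported on $Z^+$. The squared distance starts at 1 or less. So fewer than $\beta^{-2}$ updates occur, and the hypothesis predicts positive. □

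## 7 Concluding Remarks

Under standard assumptions, we have determined what an unreliable boundary of constant radius costs a learner of decision trees. The cost is quasi-polynomial in the size of the tree if the teacher may abstain, and exponential if the teacher may lie.

Several questions remain. Blum et al. also consider a teacher whose only errors are false positives. Theorem 1(b) holds for that teacher, since it calls Locate only on negative examples, but we do not know the right bound in terms of size. Our lower bounds treat $r$ as a constant, and we have not determined the answer when $r$ grows with $d$. Finally, Lemma 6 uses the symmetry of irrelevant variables under the uniform distribution. It would be interesting to base Theorem 3 on distribution-free hardness, which suffices for Theorem 2.
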